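\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Regularity Theorem for\\
Variable-Order Mat\'ern Fields over Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mat\'ern fields of variable order model spatial data whose roughness changes
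from place to place. For such a Gaussian field on the $d$-dimensional torus,
with a smooth order function $m$, a theorem of Escobar states that the local
H\"older exponent is $m(x)-d/2$ wherever this number is positive, and that the
field is not square integrable on an open set where $\sup m<d/2$. We give a
short, self-contained proof that treats all exponents at once and makes no use
of the covariance kernel. Regularity comes from summing the defining series in
dyadic blocks. Sharpness and the failure of square integrability both come from
one term in each Fourier coefficient of the localised field. We also prove the
companion locality theorem, for elliptic equations driven by the same white
noise, without constructing a parametrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spatial statisticians often describe a Mat\'ern field as white noise filtered by
a negative power of $\kappa^2-\Delta$, a description that carries over to
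bounded domains and manifolds \cite{lindgren}. The power fixes the smoothness of
the sample paths \cite{cox}, so data of uneven roughness call for a power that
depends on position. In probability this idea goes back to multifractional
Brownian motion \cite{peltier,bjr,herbin}. A recent version on bounded domains,
built from a nonlocal bilinear form, is studied in \cite{ruzayqat}.

We work with the model of Escobar \cite{escobar} on the torus $\TT^d$, in which
the filter has symbol $(\kappa^2+4\pi^2|k|^2)^{-m(x)/2}$ for a smooth real
function $m$. The main result of that paper \cite[Theorem~4.5]{escobar}
identifies the local H\"older exponent as $H(x)=m(x)-d/2$ where $H>0$, and shows
that the field is not square integrable below this threshold. Its proof, the
only earlier one known to us, estimates the variogram from both sides by lattice
sums and applies both directions of the sample-path criterion of
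\cite{dacosta}. It draws on the stationary theory at an integer exponent,
reaches larger exponents by induction on derivatives, and uses the Gaussian
zero--one law and Fernique's theorem below the threshold.

Our proof needs none of these steps. Multiply the field $u$ by a cutoff
$\chi\ge0$. The block of frequencies of size $N$ has standard deviation
$O(N^{-H(x)})$ at $x$, and each derivative costs a factor $N$; this gives
regularity. In the other direction, the $k$-th Fourier coefficient of $\chi u$
contains the $k$-th mode of the noise with weight
\[
  \int_{\TT^d}\chi(x)\,(\kappa^2+4\pi^2|k|^2)^{-m(x)/2}\,dx .
\]
The integrand is nonnegative, so nothing cancels. This term alone makes the
Sobolev norm of $\chi u$ of order $s$ infinite whenever $H\le s$ on
$\supp\chi$. Positive $s$ gives sharpness, and $s=0$ gives the threshold.

The tools are classical. Dyadic blocks and supremum bounds for random
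trigonometric sums belong to the theory of random Fourier series
\cite{salem,kahane}, and Veraar \cite{veraar} uses such blocks for white noise
on $\TT^d$. The closest precedent for our sharpness argument is due to Sussman
\cite{sussman}. For noise of constant order on a compact manifold, he reduces
local Sobolev irregularity to the divergence of a Hilbert--Schmidt norm, which
he establishes by pseudo-differential calculus. Escobar too uses an infinite
expected $L^2$ norm below the threshold. Our contribution is to notice that, for
the variable-order field, one positive term proves the divergence at every
order, and that the whole theorem then follows from elementary facts.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the
regularity theorem and then the locality theorem \cite[Theorem~4.6]{escobar}.
Appendix~\ref{app:technical} proves the three short lemmas used for regularity.
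Appendix~\ref{app:elliptic} is needed only for locality. No result of
\cite{escobar} is assumed.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and function spaces}

Let $\TT^d=\RR^d/\ZZ^d$, fix $\kappa>0$, and for $k\in\ZZ^d$ put
\[
  e_k(x)=e^{2\pi ik\cdot x},\qquad \jb{k}=(1+|k|^2)^{1/2},\qquad
  \lambda(k)=(\kappa^2+4\pi^2|k|^2)^{1/2}\asymp\jb{k}.
\]
A distribution $w$ has Fourier coefficients $\hat w(k)=\langle w,e_{-k}\rangle$,
and the sequences that arise in this way are those of polynomial growth. The
Sobolev space $\calH^s$ is defined by $\sum_k\jb{k}^{2s}|\hat w(k)|^2<\infty$,
so that $\calH^0=L^2(\TT^d)$. The letters $c,C$ stand for positive constants,
and open sets are always nonempty.

For $s=n+\theta$ with $n\in\NN_0$ and $0\le\theta<1$, let $C^s$ be the Banach
space of $n$ times continuously differentiable functions on $\TT^d$ whose
derivatives of order $n$ are $\theta$-H\"older. These spaces shrink as $s$
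grows. A function on an open set $V$ is in $C^s_\loc(V)$ if it agrees near each
point of $V$ with an element of $C^s$. As in \cite{dacosta,escobar}, a
continuous function is in $C^{\gamma^-}_\loc(V)$ if it is in $C^s_\loc(V)$ for
all $0\le s<\gamma$.

\subsection{Operators and generalized random fields}

Integration by parts gives, for smooth $g$ and $n\in\NN_0$,
\begin{equation}\label{eq:ibp}
  \Bigl|\int_{\TT^d}g\,e_k\Bigr|\le C_n\jb{k}^{-n}\|g\|_{C^n}.
\end{equation}
Suppose that $p:\TT^d\times\ZZ^d\to\CC$ satisfies, for some $\mu\in\RR$ and
$0\le\delta<1$ and all $\beta$,
\begin{equation}\label{eq:growth}
  |\partial_x^\beta p(x,k)|\le C_\beta\jb{k}^{\mu+\delta|\beta|}.
\end{equation}
Its quantization \cite{rt} acts on a distribution $w$ by
\begin{equation}\label{eq:op}
  \langle\Op(p)w,\varphi\rangle
  =\sum_k\hat w(k)\int_{\TT^d}p(x,k)\,e_k(x)\,\varphi(x)\,dx .
\end{equation}
By \eqref{eq:ibp} the integral is
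$O(\jb{k}^{\mu-(1-\delta)n}\|\varphi\|_{C^n})$ for every $n$. The series
therefore converges absolutely and defines a distribution.

A generalized random field is a continuous linear map
$Z:C^\infty(\TT^d)\to L^2(\Omega)$. Continuity gives
$\E|Z(e_{-k})|\le C\jb{k}^n$ for some $n$, so
$\sum_k\jb{k}^{-n-d-1}|Z(e_{-k})|<\infty$ almost surely. Hence
$\sum_kZ(e_{-k})e_k$ is a random distribution, and it is a modification of $Z$.
Any two such modifications agree almost surely, since there are only countably
many Fourier coefficients. We always identify $Z$ with this random distribution.

Let $W$ be real Gaussian white noise and put $\xi_k=\hat W(k)$. The $\xi_k$ are
orthonormal in $L^2(\Omega)$, they satisfy $\xi_{-k}=\overline{\xi_k}$, and
their real and imaginary parts are centred and jointly Gaussian.

\section{Fields of Variable Order and Their Regularity}
\label{sec:main}

\subsection{The field as a random series}

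\begin{definition}[Variable-order Mat\'ern field; {\cite[Definition~4.3]{escobar}}]
\label{def:field}
For $m\in C^\infty(\TT^d;\RR)$ put $q_m(x,k)=\lambda(k)^{-m(x)}$ and
$u=\Op(q_m)W$.
\end{definition}

Since $m$ is bounded, $q_m(x,k)\asymp\jb{k}^{-m(x)}$ uniformly in $x$ and $k$.
Each $x$-derivative of $q_m$ costs at most a factor $C(1+|\log\lambda(k)|)$, so
\eqref{eq:growth} holds with $\delta=\frac12$. For the same reason the functions
$f_k=\lambda(k)^{-m}e_k$ satisfy
\begin{equation}\label{eq:fk}
  |\partial^\alpha f_k(x)|\le C_\alpha\jb{k}^{|\alpha|-m(x)} .
\end{equation}
Formula \eqref{eq:op} now reads
\begin{equation}\label{eq:series}
  \langle u,\varphi\rangle=\sum_k\xi_k\int_{\TT^d}f_k\,\varphi ,
\end{equation}
with convergence almost surely and in $L^2(\Omega)$.

\subsection{Pointwise regularity}

Put $H=m-d/2$ and $U=\{H>0\}$. For open $V\subseteq U$ let $\gamma_V=\inf_VH$.

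\begin{theorem}[Regularity and the local threshold]\label{thm:main}
Let $m\in C^\infty(\TT^d;\RR)$ and let $u$ be the field of
Definition~\ref{def:field}. With probability one, the following hold for all
open sets $V\subseteq\TT^d$.
\begin{enumerate}
\item[(i)] If $V\subseteq U$, then $u|_V$ is a continuous function and belongs
to $C^{\gamma_V^-}_\loc(V)$.
\item[(ii)] If $V\subseteq U$ and $\gamma>\gamma_V$, then
$u|_V\notin C^{\gamma^-}_\loc(V)$.
\item[(iii)] If $m\le d/2$ on $V$, then $u|_V\notin L^2_\loc(V)$.
\end{enumerate}
On the same event, every $x_0\in U$ satisfies
\begin{equation}\label{eq:exponent}
  \sup\bigl\{\gamma>0:\ u|_V\in C^{\gamma^-}_\loc(V)
  \text{ for some open }V\ni x_0\bigr\}=H(x_0).
\end{equation}
\end{theorem}

This contains \cite[Theorem~4.5]{escobar}. There the null set may depend on $V$
and $\gamma$, the H\"older assertion in (i) assumes $\overline V\subset U$, and
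(iii) assumes $\sup_Vm<d/2$. We deduce the theorem from a statement about a
single cutoff.

\begin{proposition}[The localised field]\label{prop:cutoff}
Let $\chi\in C^\infty(\TT^d)$ be nonnegative and not identically zero.
\begin{enumerate}
\item[(a)] If $s\ge0$ and $H>s$ on $\supp\chi$, then $\chi u\in C^s$ almost
surely.
\item[(b)] If $s\in\RR$ and $H\le s$ on $\supp\chi$, then
$\chi u\notin\calH^s$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $h=\min_{\supp\chi}H>s$. For $N=1,2,4,\dots$ consider the real random
function
\[
  g_N=\sum_{N\le\jb{k}<2N}\xi_k\,\chi f_k .
\]
It has $O(N^d)$ terms, and $m\ge h+d/2$ on $\supp\chi$. Orthonormality and
\eqref{eq:fk} give
\[
  \E|\partial^\alpha g_N(x)|^2
  =\sum_{N\le\jb{k}<2N}|\partial^\alpha(\chi f_k)(x)|^2
  \le C_\alpha N^{2|\alpha|-2h}.
\]
Lemma~\ref{lem:block}, applied to $N^hg_N$ with $\epsilon=(h-s)/2$, turns this
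into $\E\|g_N\|_{C^s}\le CN^{-\epsilon}$. Summing over dyadic $N$ shows that
$\sum_Ng_N$ almost surely converges absolutely in $C^s$. By \eqref{eq:series}
its sum is $\chi u$.

(b) Take $\varphi=\chi e_{-k}$ in \eqref{eq:series}. The variance of the
resulting series is the sum of the squared moduli of its coefficients. Keeping
only the coefficient of $\xi_k$, and using $m\le s+d/2$ on $\supp\chi$, we get
\begin{equation}\label{eq:diagonal}
  \E|\widehat{\chi u}(k)|^2
  \ge\Bigl(\int_{\TT^d}\chi(x)\,\lambda(k)^{-m(x)}\,dx\Bigr)^2
  \ge c\,\jb{k}^{-2s-d}.
\end{equation}
Hence
$\sum_k\jb{k}^{2s}\,\E|\widehat{\chi u}(k)|^2\ge c\sum_k\jb{k}^{-d}=\infty$.
The real and imaginary parts of the $\jb{k}^s\widehat{\chi u}(k)$ are centred
and jointly Gaussian, so Lemma~\ref{lem:trace} gives
$\sum_k\jb{k}^{2s}|\widehat{\chi u}(k)|^2=\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
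For each ball with rational centre and rational radius less than $\frac12$, fix
a smooth $\chi\ge0$ that is supported in the ball and equals $1$ on the
concentric ball of half the radius. With probability one,
Proposition~\ref{prop:cutoff} holds for all these cutoffs and all rational $s$.
We work on that event and use only these cutoffs.

(i) Given $x\in V$, take $\chi$ supported in $V$ and equal to $1$ near $x$.
Part (a) applies with $s=0$ and with every rational $s\in(0,\gamma_V)$, and
$u=\chi u$ near $x$.

(ii) Choose rationals with $\gamma_V<s<t<\gamma$, and take $\chi$ supported in
the nonempty open set $V\cap\{H<s\}$. If $u|_V\in C^{\gamma^-}_\loc(V)$, then
$\chi u\in C^t$. Since $C^t\subset\calH^s$ by Lemma~\ref{lem:embedding}, this
contradicts (b).

(iii) Take $\chi$ supported in $V$. Part (b) with $s=0$ gives
$\chi u\notin L^2(\TT^d)$.

Finally, let $x_0\in U$. If $\gamma<H(x_0)$, then (i) on $V=\{H>\gamma\}$ shows
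that $\gamma$ belongs to the set in \eqref{eq:exponent}. If $\gamma>H(x_0)$,
then (ii) on $V\cap U$ excludes every open $V\ni x_0$.
\end{proof}

\begin{remark}
For fixed $x\in U$, the proof of (a) shows that the dyadic partial sums of
$\sum_k\xi_kf_k(x)$ converge almost surely to $u(x)$. They also converge in
$L^2(\Omega)$. The continuous function in (i) is thus a modification of the
field defined point by point. The constant choice $m=\nu+d/2$ with $\nu>0$
gives the sharp exponent $\nu$ of the stationary Mat\'ern field.
\end{remark}

\subsection{Locality}

By \eqref{eq:series}, $u|_V$ depends only on $m|_V$ and $W$. For fields defined
by solving an elliptic equation, the analogous statement holds up to a smooth
function.

\begin{definition}[Elliptic symbols of variable order; {\cite[Definition~4.1]{escobar}}]
\label{def:elliptic}
Let $m\in C^\infty(\TT^d;\RR)$, and write $\Delta^\alpha$ for forward differences
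in $k$. A symbol $p$ is \emph{elliptic of variable order $m$} if there are
$0\le\delta<1$ and $k_0$ such that
\[
  |\Delta^\alpha\partial_x^\beta p(x,k)|
  \le C_{\alpha\beta}\jb{k}^{m(x)-|\alpha|+\delta|\beta|}
\]
for all $\alpha,\beta,x,k$, and $|p(x,k)|\ge c\jb{k}^{m(x)}$ whenever
$|k|\ge k_0$.
\end{definition}

\begin{theorem}[Locality]\label{thm:locality}
Let $p,\tilde p$ be elliptic of variable orders $m,\tilde m$, and suppose that
$p=\tilde p$ on $V\times\ZZ^d$ for an open set $V$. If the generalized random
fields $v,\tilde v$ satisfy $\Op(p)v=W=\Op(\tilde p)\tilde v$, then
$v-\tilde v$ is almost surely smooth on $V$.
\end{theorem}

\begin{proof}
Comparing Fourier coefficients shows that, almost surely, both equations hold as
identities between distributions. By \eqref{eq:op},
$\Op(p)\tilde v=\Op(\tilde p)\tilde v$ on $V$. Thus $\Op(p)(v-\tilde v)$
vanishes on $V$, and Lemma~\ref{lem:elliptic} applies.
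\end{proof}

\begin{remark}[Meaning of the equations]
In \cite[Theorem~4.6]{escobar} the equations are written as second-order
equalities with a common noise, and the proof applies both inverses to that
noise. We have stated this coupling explicitly. Equality of moments alone would
not be enough, as $p=\tilde p=1$, $v=W$, $\tilde v=-W$ shows. Our proof also
applies when the equations hold only up to smooth functions.
\end{remark}

\section{Conclusion}

For a smooth order function, the regularity theorem rests on two estimates. The
derivative bound \eqref{eq:fk} gives H\"older regularity of every order below
$H$. The one-term bound \eqref{eq:diagonal} rules out Sobolev regularity of order
$s$ on any open set where $H\le s$. Neither estimate distinguishes small
exponents from large ones, or integers from non-integers, so the proof has no
cases and no induction. The argument does use the fact that $|e_k|\equiv1$. On a
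general closed manifold, estimates for eigenfunctions would have to replace it.

\appendix
\section{Auxiliary Results}

\subsection{Technical lemmas}
\label{app:technical}

All three lemmas are standard, and we prove them in full. The first is a weak
form of the Salem--Zygmund bound \cite{salem,kahane}, obtained by the familiar
device of combining a Sobolev inequality with high moments.

\begin{lemma}[Gaussian functions with one scale]\label{lem:block}
Let $g$ be a finite linear combination of smooth real functions on $\TT^d$ with
centred, jointly Gaussian real coefficients. Suppose that $N\ge1$ and
$\E|\partial^\alpha g(x)|^2\le A_\alpha N^{2|\alpha|}$ for all $\alpha$ and $x$.
Then for $s\ge0$ and $\epsilon>0$,
\[
  \E\|g\|_{C^s}\le CN^{s+\epsilon},
\]
where $C$ depends only on $d$, $s$, $\epsilon$ and the $A_\alpha$.
\end{lemma}

\begin{proof}
A smooth function on the circle satisfies $|F(x)|\le\int|F|+\int|F'|$. Using
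this in each variable gives, on $\TT^d$,
\[
  \|F\|_\infty\le\sum_{\eta\in\{0,1\}^d}\int_{\TT^d}|\partial^\eta F| .
\]
Take $F=g^r$ with an integer $r\ge d/\epsilon$. Then $\partial^\eta F$ is a sum
of $r^{|\eta|}$ products $\partial^{\eta_1}g\cdots\partial^{\eta_r}g$, where the
multi-indices $\eta_1,\dots,\eta_r$ add up to $\eta$. The $L^r(\Omega)$ norm of a
centred Gaussian is a fixed multiple of its standard deviation, so by H\"older's
inequality each product has expected modulus at most $CN^{|\eta|}\le CN^d$.
Hence $\E\|g\|_\infty^r\le CN^d$, and $\E\|g\|_\infty\le CN^\epsilon$. The same
argument applied to $N^{-|\alpha|}\partial^\alpha g$ gives
$\E\|\partial^\alpha g\|_\infty\le C_\alpha N^{|\alpha|+\epsilon}$.

Now write $s=n+\theta$ and let $G=\partial^\alpha g$ with $|\alpha|=n$. Since
$\min(1,a)\le a^\theta$ for $a>0$,
\[
  |G(x)-G(y)|\le\bigl(2\|G\|_\infty+N^{-1}\|\nabla G\|_\infty\bigr)
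  \,(N|x-y|)^\theta .
\]
The $\theta$-H\"older seminorm of $G$ therefore has expectation at most
$CN^{n+\theta+\epsilon}$.
\end{proof}

The second lemma is the usual reason why a Gaussian measure on a Hilbert space
has a covariance of finite trace; see \cite{bogachev}.

\begin{lemma}[Sums of Gaussian squares]\label{lem:trace}
Let $X_1,X_2,\dots$ be real, centred and jointly Gaussian. If
$\sum_j\E X_j^2=\infty$, then $\sum_jX_j^2=\infty$ almost surely.
\end{lemma}

\begin{proof}
Diagonalise the covariance matrix of $(X_1,\dots,X_n)$ by an orthogonal map, and
let $\sigma_1,\dots,\sigma_n\ge0$ be its eigenvalues. Then
\[
  \E\exp\Bigl(-\tfrac12\sum_{j\le n}X_j^2\Bigr)
  =\prod_{j\le n}(1+\sigma_j)^{-1/2}
  \le\Bigl(1+\sum_{j\le n}\E X_j^2\Bigr)^{-1/2}.
\]
Letting $n\to\infty$ gives $\E\exp(-\frac12\sum_jX_j^2)=0$.
\end{proof}

The third follows the proof of Bernstein's theorem on absolutely convergent
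Fourier series \cite[Chapter~I, \S6]{katznelson}.

\begin{lemma}[H\"older functions are Sobolev]\label{lem:embedding}
If $0<s<t$, then $C^t\subset\calH^s$.
\end{lemma}

\begin{proof}
Let $f\in C^t$ with $t=n+\theta$. Fix a coordinate $j$, and let $\tau$ be
translation by $1/(3N)$ in that coordinate. If $N\le|k_j|<2N$, then
$|e^{2\pi ik_j/(3N)}-1|\ge1$. Parseval's identity therefore gives
\[
  N^{2n}\sum_{k:\,N\le|k_j|<2N}|\hat f(k)|^2
  \le\|\tau\partial_j^nf-\partial_j^nf\|_{L^2}^2\le CN^{-2\theta}.
\]
Multiplying by $N^{2s-2n}$ and summing over $N=1,2,4,\dots$ yields
$\sum_k|k_j|^{2s}|\hat f(k)|^2<\infty$. Now sum over $j$.
\end{proof}

\subsection{Local elliptic regularity}
\label{app:elliptic}

This subsection plays no part in Theorem~\ref{thm:main}. We test the equation
against modulated cutoffs, as H\"ormander does for differential operators
\cite[Theorem~8.3.1]{hormander}.

We need the discrete Taylor formula, which also underlies the calculus of
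\cite{rt}. Write
$\binom l\alpha=\prod_jl_j(l_j-1)\cdots(l_j-\alpha_j+1)/\alpha_j!$. For
$F:\ZZ^d\to\CC$ and $M\ge1$,
\begin{equation}\label{eq:newton}
  \Bigl|F(k+l)-\sum_{|\alpha|<M}\binom l\alpha\Delta^\alpha F(k)\Bigr|
  \le(d|l|)^M\max_{|\alpha|=M,\ |l'|\le|l|}|\Delta^\alpha F(k+l')| .
\end{equation}
To see this, regard the remainder as a function of $l$. By Pascal's rule, its
differences of order less than $M$ vanish at $0$, and those of order $M$ are the
differences of $F(k+\cdot)$. Telescoping $M$ times along shortest lattice paths
from $0$ gives \eqref{eq:newton}.

\begin{lemma}[Elliptic regularity]\label{lem:elliptic}
Let $p$ be elliptic of variable order $m$. If $w$ is a distribution and
$\Op(p)w$ is smooth on an open set $V$, then $w$ is smooth on $V$.
\end{lemma}

\begin{proof}
Fix a compact $K\subset V$. Call $(a_k)_{|k|\ge k_0}$ an \emph{amplitude} if the
$a_k$ are smooth functions supported in $K$ and
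$\|a_k\|_{C^n}=O(\jb{k}^{\delta n})$ for each $n\in\NN_0$. Consider the statement
\begin{equation}\label{eq:boot}
  \langle w,a_ke_{-k}\rangle=O(\jb{k}^s)\quad\text{for every amplitude }(a_k).
\end{equation}
It holds for some $s$, because $w$ has finite order. We show that $s$ can always
be lowered by $1-\delta$. Then \eqref{eq:boot} holds for all $s$, and the choice
$a_k=\chi$ shows that $\chi w$ is smooth for every smooth $\chi$ supported in
$K$, as required.

Assume \eqref{eq:boot}. Given an amplitude, put $\psi_k=a_k/p(\cdot,k)$ and
$b_{\alpha,k}=\psi_k\,\Delta^\alpha p(\cdot,k)$. Ellipticity and the quotient
rule give $|\partial^\beta\psi_k(x)|\le C_\beta\jb{k}^{-m(x)+\delta|\beta|}$.
Hence $\jb{k}^{|\alpha|}b_{\alpha,k}$ is an amplitude. For an integer $M\ge1$,
to be chosen below, define $R_{k,l}$ by
\begin{equation}\label{eq:R}
  p(\cdot,k+l)\,\psi_k=\sum_{|\alpha|<M}\binom l\alpha b_{\alpha,k}+R_{k,l}.
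\end{equation}
Let $D=-\partial/(2\pi i)$, so that $l_j\int b\,e_l=\int(D_jb)\,e_l$. Inserting
\eqref{eq:R} in \eqref{eq:op} gives
\begin{equation}\label{eq:identity}
  \langle\Op(p)w,\psi_ke_{-k}\rangle
  =\sum_{|\alpha|<M}\Bigl\langle w,\,e_{-k}\binom D\alpha b_{\alpha,k}\Bigr\rangle
  +\sum_l\hat w(k+l)\int_{\TT^d}R_{k,l}\,e_l .
\end{equation}
The left side decreases rapidly in $k$ by \eqref{eq:ibp}, since $\Op(p)w$ is
smooth near $K$ and $\delta<1$. The term $\alpha=0$ is
$\langle w,a_ke_{-k}\rangle$. Each term with $\alpha\ne0$ is
$O(\jb{k}^{s-(1-\delta)})$ by \eqref{eq:boot}, because
$\jb{k}^{(1-\delta)|\alpha|}\binom D\alpha b_{\alpha,k}$ is an amplitude.

It remains to show that the sum over $l$ is $O(\jb{k}^{s-1})$. Fix
$\rho\in(\delta,1)$, and choose $\mu\ge\|m\|_\infty$ with
$|\hat w(k)|\le C\jb{k}^\mu$. If $|l|\le\jb{k}^\rho$ and $|k|$ is large, then
$\jb{k+l'}\asymp\jb{k}$ for $|l'|\le|l|$, so \eqref{eq:newton} gives
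$|R_{k,l}|\le C\jb{k}^{-(1-\rho)M}$. These $l$ contribute
$O(\jb{k}^{\mu+d-(1-\rho)M})$, and we fix $M$ so that this is $O(\jb{k}^{s-1})$.

If $|l|>\jb{k}^\rho$, then $\jb{k}$ and $\jb{k+l}$ are at most $C|l|^{1/\rho}$.
Estimating the other terms of \eqref{eq:R} separately gives
$\|R_{k,l}\|_{C^n}\le C_n|l|^{M+(2\mu+\delta n)/\rho}$. By \eqref{eq:ibp}, the
$l$-th summand in \eqref{eq:identity} is
$O(|l|^{M+3\mu/\rho-(1-\delta/\rho)n})$. Since $\delta<\rho$, these $l$ also
contribute $O(\jb{k}^{s-1})$ once $n$ is large.
\end{proof}

\end{document}
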